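# Linear Decay Needs a Common Deadline: Tight Rates for Layer-Wise Learning Rate Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear decay gives the last iterate of SGD the optimal convergence rate when all parameters follow the same schedule. We ask what happens when each layer follows its own. Layers may use different decay shapes at the cost of a constant, provided that they reach zero together. If they reach zero at different times, the guarantee can fail, even when every layer trains for at least half of the run. We determine the worst-case error, up to constants, for *every* such set of deadlines, on both Lipschitz and smooth convex problems. Two deadlines can already cost a logarithm. With many deadlines, linear decay at its standard learning rate has constant worst-case error on Lipschitz problems, and its best tuned rate is $T^{-1/4}$. Cosine decay, which is used in this way by FreezeOut, has the better rate $T^{-1/3}$. On smooth problems the corresponding rates are $T^{-2/5}$ and $T^{-3/7}$, and quadratics attain them.

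## 1 Introduction

When the parameters of a model are split into layers $x=(x^1,\dots,x^L)$, Stochastic Gradient Descent (SGD) can use a separate learning rate for each:
$$x^i_{t+1}=x^i_t-\eta^i_t g^i_t,\qquad t=1,\dots,T-1 .$$

For a shared learning rate, Defazio et al. (2023) showed that the linear decay schedule $\eta_t=\frac{D}{G\sqrt T}(1-t/T)$ gives the optimal last-iterate error $DG/\sqrt T$. It belongs to their family $\eta_t\propto w_t\sum_{s>t}w_s$, whose weights $w_t$ can be fitted to observed gradient norms. Gradient norms can be logged layer by layer, so one may ask whether each layer can have its own weights.

The simplest test is to give layer $i$ constant weights up to a *deadline* $T_i$ and zero weight afterwards. The result is $\eta^i_t=\eta(1-t/T_i)_+$, so that every layer runs the optimal shape for its own horizon. With cosine in place of linear decay and deadlines evenly spaced in $[T/2,T]$, this is one of the configurations recommended for FreezeOut (Brock et al., 2017).

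Each layer trains for at least $T/2$ steps, so one might expect to lose only a constant. The loss can in fact be polynomial, for two reasons:

1. When one layer finishes, the others are still taking large steps. These steps can raise the objective temporarily, and the finishing layer can make the rise permanent.
2. The rises at different deadlines add up. A Lipschitz bound does not prevent this, because later layers can take over the slope that holds the earlier rises in place.

### Contributions

**Tight rates.** We give one formula for the worst-case error of any set of deadlines in $[T/2,T]$. It covers linear, cosine and polynomial decay. The Lipschitz lower bound uses exact subgradients, and the smooth lower bound uses quadratics.

**Linear versus cosine.** With many deadlines, **cosine decay is polynomially better than linear decay**, although linear decay is optimal for a single deadline.

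**Safe choices.** Different shapes with a common deadline keep the optimal rate. For linear decay on Lipschitz problems, arbitrary deadlines in the last $O(T^{2/3})$ steps also keep it, and this window is sharp.

### 1.1 Notation

The objective $f$ is convex, with minimum value $f_*$ attained at a point $x_*$ satisfying $\|x_1-x_*\|\le D$. The conditional mean of $g_t$ given the past is $\nabla_t\in\partial f(x_t)$. We consider two suprema of $\mathbb E[f(x_T)-f_*]$, each taken over all layer dimensions, objectives and gradient oracles:

- $\mathcal E_{\rm Lip}$, where $f$ is $G$-Lipschitz and $\mathbb E\|g_t\|^2\le G^2$;
- $\mathcal E_{\rm sm}$, where $f$ is $\beta$-smooth and $\mathbb E\|g_t-\nabla_t\|^2\le\sigma^2$.

A *profile of order $p\ge1$* is a non-decreasing function $\phi:[0,1]\to[0,1]$ with $\phi(0)=0$ and $\phi(1)=1$, such that $\phi(r)/r^p$ is non-increasing and bounded by a constant $\kappa$. Linear decay, $\phi(r)=r$, has order 1, as does a constant phase followed by a linear cooldown. Cosine decay, $\phi(r)=\sin^2(\pi r/2)$, has order 2.

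Given integer deadlines $T/2\le T_1\le\dots\le T_L=T$, we set
$$\eta^i_t=\eta\,\phi\big((1-t/T_i)_+\big),\qquad d_t=\min\{T_i-t:\ T_i>t\}. \tag{1}$$
Thus $d_t$ is the time until the next deadline. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $p$ and $\kappa$, and $T$ is assumed to exceed such a constant.

## 2 Main Analytical Result

For a sequence $k_t\ge1$, define
$$\Lambda=\sum_{t=1}^{T-1}\frac{(1-t/T)^p}{d_t+k_t}. \tag{2}$$
This sum is the factor by which the deadlines inflate the usual $\eta G^2$ term. Proofs are deferred to the appendices.

**Theorem 1.** *Let $k_t=(T-t)^{p/(p+1)}$. For every $\eta>0$ and every set of deadlines, the schedules (1) satisfy*
$$\mathcal E_{\rm Lip}\asymp\min\Big\{DG,\frac{D^2}{\eta T}\Big\}+\eta G^2\Lambda .$$
*The lower bound holds with exact subgradients. The best choice of $\eta$ gives $\mathcal E_{\rm Lip}\asymp DG\sqrt{\Lambda/T}$.*

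Each step is charged the largest current learning rate divided by the time until the *next* deadline. The offset $k_t$ caps this charge. It is the lead time at which a layer's entire remaining sum of learning rates, about $\eta k_t^{p+1}/T^p$, equals one step of the last layer. With a common deadline, $d_t=T-t$ and $\Lambda\asymp1$. Other arrangements are also easy to evaluate.

**Corollary 2.** *In the setting of Theorem 1, let $M=T^{1/(p+1)}$.*

*(a) Any $L$ deadlines give $\Lambda\le L\log(1+M/L)$. For $2\le L\le T/2$, the evenly spaced deadlines $T_i=\lceil\frac T2(1+\frac{i-1}{L-1})\rceil$ give*
$$\Lambda\asymp L\log(1+M/L).$$

*(b) If $p=1$ and all deadlines lie in $[T-R,T]$, then $\Lambda\lesssim1+R^{3/2}/T$. This is tight when every integer in that interval is a deadline.*

In particular, take linear decay with $\eta=D/(G\sqrt T)$ and $\lceil\sqrt T\rceil$ evenly spaced deadlines. The worst-case error is $\Theta(DG)$, which is no better than the guarantee for the starting point. In our example the method starts at a minimizer and the objective never decreases.

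### 2.1 Smooth objectives

Under smoothness the same formula holds with a different offset. A layer's remaining sum of learning rates is now compared with $1/\beta$.

**Theorem 3.** *Suppose $1/T\le\beta\eta\le1/4$. Let $M=(\beta\eta T)^{1/(p+1)}$ and $k_t=T/M$. For every set of deadlines, the schedules (1) satisfy*
$$\mathcal E_{\rm sm}\asymp\frac{D^2}{\eta T}+\eta\sigma^2\Lambda .$$
*The lower bound holds for quadratics with independent, bounded, additive noise. Corollary 2(a) holds with this value of $M$.*

Table 1 collects the resulting rates. Its last two smooth entries come from minimizing $1/(\eta T)+\eta(\eta T)^{1/(p+1)}$, which gives $T^{-(p+1)/(2p+3)}$.

| Deadlines | Lipschitz, $\eta=\frac{D}{G\sqrt T}$ | Lipschitz, best $\eta$ | Smooth, best $\eta$ |
|---|---|---|---|
| All equal | $T^{-1/2}$ | $T^{-1/2}$ | $T^{-1/2}$ |
| $T/2$ and $T$ | $\log T/\sqrt T$ | $\sqrt{\log T/T}$ | $\sqrt{\log T/T}$ |
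| Evenly spaced, $L\ge\sqrt T$, cosine | $T^{-1/6}$ | $T^{-1/3}$ | $T^{-3/7}$ |
| Evenly spaced, $L\ge\sqrt T$, linear | $1$ | $T^{-1/4}$ | $T^{-2/5}$ |

*Table 1: Tight worst-case rates for fixed $D,G,\beta,\sigma>0$. The last column optimizes over the range of $\eta$ in Theorem 3.*

### 2.2 Other layer-wise schedules

When the deadlines agree, the shapes are free to differ.

**Proposition 4.** *Let $\eta^i_t=\eta\,\phi_i(1-t/T)$, where each $\phi_i$ is a profile with order in $[1,p]$ and constant at most $\kappa$. Put $\rho=2^{(p+1)/2}-1$. For any number of layers,*
$$\mathcal E_{\rm Lip}\le\frac\rho2\Big(\frac{D^2}{\eta T}+\kappa\eta G^2\Big).$$

For $p=\kappa=1$ this recovers the bound $DG/\sqrt T$ of Defazio et al. (2023), including its constant. At the other extreme, layers can be switched off without first decaying to zero. Then no polynomial rate survives.

**Proposition 5.** *Let $\eta^i_t=\eta(1-t/T)\mathbf 1[t<T_i]$, and let every integer in $[T/2,T]$ be a deadline. Then $\mathcal E_{\rm Lip}\gtrsim DG/\log T$ for every $\eta>0$.*

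## 3 Discussion

Decaying all layers to zero at time $T/2$ has error $O(DG/\sqrt T)$. Our lower bounds therefore come from giving some layers *more* training. For worst-case guarantees, any method that fits schedules layer by layer has to control when the layers finish relative to one another.

Cosine decay does better than linear decay here because of its flat tail. Close to its deadline, a cosine layer can move very little, so it needs a longer window to lock in a rise of the objective. Only about $T^{1/3}$ such windows fit into a run, against $T^{1/2}$ for linear decay.

## 4 Related Work

For a shared learning rate, the last iterate is well understood. Shamir and Zhang (2013) proved a $\log T/\sqrt T$ bound for standard steps, and Harvey et al. (2019) showed that it is tight. Jain et al. (2019) removed the logarithm with a horizon-dependent schedule. Zamani and Glineur (2023) proved that linear decay is exactly optimal for the subgradient method, and Defazio et al. (2023) and Liu and Zhou (2024) treated stochastic gradients. Schaipp et al. (2025) and Attia and Koren (2025) analyzed other annealed shapes.

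More recently, Kornowski and Shamir (2026) determined the optimal anytime rate. Grimmer and Shen (2026) found the exact smooth worst case for every schedule bounded by $3/(2\beta)$, and Condat and Richtárik (2026) extended it to proximal SGD. Their formulas damp the noise of each step by the learning rates remaining until the *end of the run*. In (2) that role passes to the *next deadline*. Preobrazhenskaia et al. (2026) obtained a tight $T^{-1/4}$ last-iterate rate for AdaGrad-Norm, where the step size is a scalar that depends on the gradients.

Analyses of masked and progressive training (Mohtashami et al., 2022; Wang et al., 2022; Cho et al., 2026) bound averaged stationarity measures in terms of how much of the gradient is retained. We know of no earlier tight last-iterate analysis of layer-wise deadlines.

Our proofs borrow several ideas. The upper bounds start from the all-tail identity and reduction of Defazio et al. (2023). The vectors $h_t$ in Appendix D adapt the construction of Harvey et al. (2019). The vectors $v_t$ use a power-law factorization of the triangular all-ones matrix, a device familiar from private counting (Fichtenberger et al., 2023). Injecting each step's noise into a fresh coordinate follows Drori and Shamir (2020) and Grimmer and Shen (2026).

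## A Limitations

These are worst-case results for unconstrained SGD without momentum, and we report no experiments. The hard instances have dimension of order $T$, and the noise direction in the quadratic instances changes over time. The polynomial losses require the number of parameter groups to grow with $T$. For a fixed number of evenly spaced deadlines, the tuned loss is a factor of order $\sqrt{L\log T}$. Proposition 5 is only a lower bound, and we do not claim that it is tight.

## B A Layer-Wise All-Tail Bound

### B.1 Existing identity

**Lemma 6** (Defazio et al., 2023, Lemma 5). *Let $w_1,\dots,w_T>0$ and $W_t=\sum_{s\ge t}w_s$, with $W_1=1$. Put $\alpha_s=1/W_{s+1}-1/W_s$. Every real sequence $q_t$ satisfies*
$$q_T=\sum_{t=1}^Tw_tq_t+\sum_{s<T}\alpha_s\sum_{t>s}w_t(q_t-q_s).$$

### B.2 Layer-wise bound

Given $\lambda_1,\dots,\lambda_{T-1}>0$, set $W_1=1$ and $W_{t+1}=W_t/(1+\lambda_t)$. The weights are then $w_t=\lambda_tW_{t+1}$ for $t<T$, and $w_T=W_T$. Let $g_T=\nabla_T$ be the subgradient of least norm at $x_T$, and define the tail averages
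$$\hat m_t=\frac1{W_t}\sum_{s\ge t}w_sg_s,\qquad m_t=\frac1{W_t}\sum_{s\ge t}w_s\nabla_s .$$
They satisfy
$$(1+\lambda_t)\hat m_t=\lambda_tg_t+\hat m_{t+1},\qquad m_{t+1}-m_t=\lambda_t(m_t-\nabla_t). \tag{3}$$
Finally, put $\mu^i_t=\eta^i_t/\lambda_t$. Let $c^i_t=\mu^i_{t-1}-(1+\lambda_t)^2\mu^i_t$ for $2\le t<T$, and let $c^i_T=\mu^i_{T-1}$.

**Lemma 7.** *For any deterministic rates $\eta^i_t\ge0$ with $\eta^i_1>0$,*
$$\mathbb E[f(x_T)-f_*]\le\frac{D^2}{2(1+\lambda_1)^2\min_i\mu^i_1}+\frac12\sum_i\mathbb E\Big[\sum_{t<T}\lambda_t\eta^i_t\|g^i_t\|^2+\sum_{t=2}^Tc^i_t\|\hat m^i_t\|^2-\frac{V^i}\beta\Big],$$
*where $V^i=\sum_{t<T}\lambda_t\|m^i_t-\nabla^i_t\|^2$, and $1/\beta=0$ in the Lipschitz case.*

*Proof.* Let $q_t=f(x_t)-f_*$. Then $q_t\le\langle\nabla_t,x_t-x_*\rangle$ and
$$q_t-q_s\le\langle\nabla_t,x_t-x_s\rangle-\tfrac1{2\beta}\|\nabla_t-\nabla_s\|^2 .$$
For smooth $f$ the latter is in Nesterov (2018, Theorem 2.1.5). Define
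$$z_t=x_t+\sum_{s<t}\alpha_s(x_t-x_s)=x_1+\sum_{s<t}\frac{x_{s+1}-x_s}{W_{s+1}} .$$
Lemma 6 gives
$$q_T\le\sum_tw_t\langle\nabla_t,z_t-x_*\rangle-\frac1{2\beta}\sum_{s<T}\alpha_s\sum_{t>s}w_t\|\nabla_t-\nabla_s\|^2 .$$
By Jensen's inequality and (3), the $s$-th term of the last sum is at least
$$\alpha_sW_{s+1}\|m_{s+1}-\nabla_s\|^2=\lambda_s(1+\lambda_s)\|m_s-\nabla_s\|^2 .$$
This supplies the terms $V^i$.

Since $z_t$ is determined by the past, we may replace $\nabla_t$ by $g_t$ in the expectation of the first sum. Exchanging the order of summation,
$$\sum_tw_t\langle g_t,z_t-x_*\rangle=\langle\hat m_1,x_1-x_*\rangle-\sum_i\sum_{t<T}\eta^i_t\langle g^i_t,\hat m^i_{t+1}\rangle .$$
Squaring the first identity in (3) within layer $i$ gives
$$-2\eta^i_t\langle g^i_t,\hat m^i_{t+1}\rangle=\lambda_t\eta^i_t\|g^i_t\|^2+\mu^i_t\|\hat m^i_{t+1}\|^2-(1+\lambda_t)^2\mu^i_t\|\hat m^i_t\|^2 .$$
Sum over $t$ and $i$, and apply Young's inequality to the terms containing $\hat m_1$. ∎

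### B.3 Choosing the weights

Let $K=2^p\kappa$ and $C=p2^{p+1}+2$. For $r=T_i-t\ge1$, the definition of a profile gives
$$\eta(r/T)^p\le\eta^i_t\le K\eta(r/T)^p,\qquad(1-1/r)^p\eta^i_t\le\eta^i_{t+1}\le\eta^i_t . \tag{4}$$

**Lemma 8.** *Suppose $1\le k_t\le T$ and $0\le k_t-k_{t+1}\le1$. Take $\lambda_t=C/(d_t+k_t)$. Then the schedules (1) satisfy*
$$\min_i\mu^i_1\gtrsim\eta T,\qquad\sum_{t<T}\lambda_t\max_i\eta^i_t\lesssim\eta\Lambda,\qquad\Lambda\gtrsim1,$$
*and, for $t<T$,*
$$c^i_{t+1}\le-\eta^i_{t+1}+K\eta(k_t/T)^p\,\mathbf 1[1\le T_i-t\le k_t]. \tag{5}$$

*Proof.* The first three claims follow from (4), $d_1\ge T/2-1$ and $d_t+k_t\le2T$.

For (5), drop the index $i$ and set $\mu_T=0$ and $r=T_i-t$. If $r\le0$, both sides vanish. Otherwise we use
$$c_{t+1}\le\mu_t-\mu_{t+1}-2\eta_{t+1}.$$
The quantity $d_t+k_t$ is at most $r+k_t$ and falls by at most 2 in one step. Also $\eta_t-\eta_{t+1}\le p\eta_t/r$ by (4). Hence
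$$C(\mu_t-\mu_{t+1})\le p\eta_t(1+k_t/r)+2\eta_{t+1}.$$
If $r>k_t$, then $r\ge2$ and $\eta_t\le2^p\eta_{t+1}$, so the right side is at most $C\eta_{t+1}$. If $r\le k_t$, it is at most $(2p+2)\eta_tk_t/r\le CK\eta(k_t/T)^p$, where we used $p\ge1$. ∎

## C Tools for the Lower Bounds

We first discard deadlines that are too close together. Set $\tau_0=1$, and let $\tau_j$ be the smallest deadline with
$$\tau_j\ge\tau_{j-1}+(p+1)k_{\tau_{j-1}}. \tag{6}$$
Stop upon reaching $T$ or when no such deadline exists, and call the last index $N$.

For $j\le N$ and $t\in I_j=[\tau_{j-1},\tau_j)$, write $r_t=\tau_j-t$ and
$$a_t=\frac{\eta(1-t/T)^p}{r_t}\,\mathbf 1[r_t\ge k_t].$$
On $I_{N+1}=[\tau_N,T]$, set $a_t=0$. We write $\gamma^j_t$ for the learning rate of a layer with deadline $\tau_j$.

**Lemma 9.** *Suppose $k_t\ge1$ and $(p+1)k_1\le T-1$, and that both $k_t$ and $(1-t/T)^p/k_t$ are non-increasing. Then $\sum_ta_t\gtrsim\eta\Lambda$.*

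*Proof.* We have $N\ge1$. Fix $j\le N$ and put $u=\tau_{j-1}$, so that $|I_j|\ge2k_u$. At least $|I_j|/2$ indices $t\in I_j$ satisfy $t\le u+|I_j|/2$. Each has $r_t\ge k_t$ and $T-t\ge(T-u)/2$. Therefore
$$\sum_{t\in I_j}a_t\ge2^{-p-1}\eta(1-u/T)^p. \tag{7}$$

If $t\in I_j$ satisfies $t\ge u+(p+1)k_u$ and $r_t\ge k_u$, then $d_t=r_t$, and the $t$-th term of $\eta\Lambda$ is at most $a_t$. There are at most $(p+3)k_u$ other indices in $I_j$, each contributing at most $\eta(1-u/T)^p/k_u$. By (7), their total is $\lesssim\sum_{t\in I_j}a_t$.

Finally, if $\tau_N<T$, fewer than $(p+1)k_{\tau_N}$ terms remain. Their total is at most $(p+1)\eta$, which is covered by (7) with $j=1$. ∎

The next lemma is an instance of standard convex interpolation (see Taylor et al., 2017).

**Lemma 10.** *Let $x_1=0$, and generate $x_2,\dots,x_T$ by the layer-wise update from vectors $g_1,\dots,g_T$ of norm at most $B$. Suppose $\delta_s\ge0$ and, for all $s<t$,*
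$$\langle g_t,x_{s+1}-x_s\rangle\ge\delta_s,\qquad\langle g_s,x_t-x_s\rangle\le0 .$$
*Then $\mathcal E_{\rm Lip}\ge(G/B)^2\sum_{s<T}\delta_s$, for a run with exact subgradients that starts at a minimizer.*

*Proof.* Let $F_t=\sum_{s<t}\delta_s$ and
$$f(x)=\max\Big\{0,\ \max_t\big[F_t+\langle g_t,x-x_t\rangle\big]\Big\}.$$
For $s<t$, summing the first condition shows that piece $t$ is at most $F_s$ at $x_s$. The second condition shows that piece $s$ is at most $F_s\le F_t$ at $x_t$. Hence $f(x_t)=F_t$, $g_t\in\partial f(x_t)$ and $f(x_1)=0=f_*$. Now multiply all $g_t$ and $x_t$ by $G/B$, and all $F_t$ by $(G/B)^2$. ∎

**The initial-distance terms.** Start one coordinate at $D$. Its learning rates sum to at most $\eta T$, so it stays above $D/2$ on each of the objectives
$$\min\Big\{G,\frac D{2\eta T}\Big\}|x|\qquad\text{and}\qquad\frac{x^2}{4\eta T}.$$
The second objective is $\beta$-smooth when $\beta\eta T\ge1$. This gives the first terms in the lower bounds of Theorems 1 and 3. A maximum of two terms is at least half their sum, so it remains to attain the second terms.

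## D Proof of Theorem 1

Here $k_t=(T-t)^{p/(p+1)}$, so that
$$(k_t/T)^p=(1-t/T)^p/k_t . \tag{8}$$
The hypotheses of Lemmas 8 and 9 hold.

### D.1 Upper bound

Jensen's inequality gives $\mathbb E\|\hat m_t\|^2\le G^2$. The indicator in (5) is nonzero only if $d_t\le k_t$. By (8), every layer therefore has
$$c^i_{t+1}\le2K\eta\,\frac{(1-t/T)^p}{d_t+k_t}.$$
Lemmas 7 and 8 now give $\mathcal E_{\rm Lip}\lesssim D^2/(\eta T)+\eta G^2\Lambda$. If $\eta T\le D/G$, we also have $\mathcal E_{\rm Lip}\le G(D+\eta TG)\le2DG$.

### D.2 Lower bound

**Later layers have larger learning rates.** We claim that
$$\frac{a_t}{\gamma^l_t}\le\frac2{l-j+1}\qquad\text{for }t\in I_j,\ j\le l\le N. \tag{9}$$
Let $\psi(t)=(T-t)^{1/(p+1)}$, so that $k_t=\psi(t)^p$. For $y\ge z\ge0$,
$$y^p(y-z)\le y^{p+1}-z^{p+1}\le(p+1)y^p(y-z).$$
The right inequality and (6) show that $\psi$ drops by at least 1 between consecutive $\tau$'s. The left inequality then gives $\tau_l-t\ge(l-j)k_t$.

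If $a_t>0$, we also have $\tau_l-t\ge r_t\ge k_t$, and $a_t\le\eta(k_t/T)^p$ by (8). So (4) gives $\gamma^l_t\ge\max\{1,l-j\}\,a_t$, which proves (9).

**The gradients.** Take orthonormal vectors $e_t$ for $t<\tau_N$ and $b_1,\dots,b_N$. Place every $e_t$ in layer $L$, and place $b_l$ in a layer with deadline $\tau_l$. For $t\in I_j$, let $g_t=h_t+v_t$, where
$$h_t=-e_t+\sum_{s\in I_j,\ s<t}\frac{e_s}{2r_s},\qquad v_t=\sum_{l<j}\frac{b_l}{(j-l)^{3/4}}-\frac1{12}\sum_{l=j}^N\frac{a_t}{\gamma^l_t}\,\frac{b_l}{(l-j+1)^{1/4}},$$
except that $h_t=0$ on $I_{N+1}$. The vectors $h_t$ raise the objective within an interval, and the vectors $v_t$ preserve the rise afterwards. By (9),
$$\|g_t\|^2\le\tfrac54+\zeta(3/2)+\tfrac1{36}\zeta(5/2)<4 .$$

We verify the conditions of Lemma 10 with $\delta_s=a_s/24$. For $s\in I_{N+1}$ the iterates no longer move, so both are trivial. Fix $s\in I_j$ with $j\le N$, and $t>s$ with $t\in I_{j'}$.

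**The $h$ part.** If $j'>j$, then $\langle h_s,h_t\rangle=0$. If $j'=j$, then
$$\langle h_s,h_t\rangle=-\frac1{2r_s}+\sum_{u\in I_j,\ u<s}\frac1{4r_u^2}\in\Big[-\frac1{2r_s},-\frac1{4r_s}\Big],$$
because the $r_u$ are distinct integers larger than $r_s$. It follows that
$$\langle h_t,x_{s+1}-x_s\rangle=-\eta^L_s\langle h_t,h_s\rangle\ge\frac{a_s}4\mathbf 1[j'=j]. \tag{10}$$
Only $r_s-1$ indices of $I_j$ follow $s$, and $\eta^L_t$ is non-increasing. Thus
$$\langle h_s,x_t-x_s\rangle\le-\eta^L_s+(r_s-1)\frac{\eta^L_s}{2r_s}\le0 .$$

**The $v$ part.** From step $s$ onwards, the coordinates $b_l$ with $l<j$ are frozen. At step $s$, each coordinate with $l\ge j$ increases by $\frac{a_s}{12}(l-j+1)^{-1/4}$. In particular, no $b$-coordinate ever decreases. Since $v_s$ is non-positive on the coordinates that can still move, $\langle v_s,x_t-x_s\rangle\le0$. Moreover,
$$\langle v_t,x_{s+1}-x_s\rangle=\frac{a_s}{12}\Bigg[\sum_{l=j}^{j'-1}\frac1{(l-j+1)^{1/4}(j'-l)^{3/4}}-\frac1{12}\sum_{l=j'}^N\frac{a_t/\gamma^l_t}{(l-j+1)^{1/4}(l-j'+1)^{1/4}}\Bigg].$$
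When $j'>j$, the first sum has $j'-j$ terms, each at least $1/(j'-j)$. By (9), the second sum is at most $2\zeta(3/2)<6$. Hence
$$\langle v_t,x_{s+1}-x_s\rangle\ge\frac{a_s}{12}\Big(\mathbf 1[j'>j]-\frac12\Big). \tag{11}$$

Adding (10) and (11) gives $\langle g_t,x_{s+1}-x_s\rangle\ge a_s/24$ in both cases. Lemmas 10 and 9 yield
$$\mathcal E_{\rm Lip}\ge\frac{G^2}{96}\sum_ta_t\gtrsim\eta G^2\Lambda .$$
Optimizing over $\eta$, and using $\Lambda\le T$, gives the last claim of the theorem. ∎

## E Proof of Theorem 3

Set $n=\lceil8K\rceil$, $c_0=1/(8KnC)$ and $k=\lfloor c_0T/M\rfloor$. Since $1\le M\le\sqrt T$, for large $T$ we have
$$k\asymp T/M,\qquad k\ge8C,\qquad\max\{n+1,p+1\}\,k\le T/4 .$$
We use $k_t=k$ throughout, which changes $\Lambda$ by at most a constant factor. Lemmas 8 and 9 apply, and $\lambda_t\le C/k\le1/8$. The quantity $\theta=\eta(k/T)^p$ satisfies
$$1/\beta\lesssim\theta k\le c_0/\beta . \tag{12}$$

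### E.1 Upper bound

Let $\xi_t=g_t-\nabla_t$ and $\nu_t=\hat m_t-m_t$. The $\xi_t$ are martingale differences with $\xi_T=0$, and $w_s/W_t\le\lambda_s$ for $t\le s<T$. Therefore
$$\mathbb E\|\nu_t\|^2=\sum_{s=t}^{T-1}(w_s/W_t)^2\,\mathbb E\|\xi_s\|^2\le C\sigma^2/k\le\sigma^2 . \tag{13}$$

In Lemma 7, split $\mathbb E\|g^i_t\|^2=\mathbb E\|\nabla^i_t\|^2+\mathbb E\|\xi^i_t\|^2$. By Lemma 8, the $\xi$ terms total $\lesssim\eta\sigma^2\Lambda$, and the leading term is $\lesssim D^2/(\eta T)$. The terms involving $\nabla_1$ from this split total at most $\lambda_1\eta\beta^2D^2\lesssim D^2/(\eta T)$.

To bound the rest, fix a layer and drop its superscript. Put $J=\{T_i-k+1,\dots,T_i\}$ and $U=\sum_{t=2}^T\eta_t\|\hat m_t\|^2$. By (5), what remains of this layer's bracket is at most
$$\sum_{t=2}^{T-1}\lambda_t\eta_t\|\nabla_t\|^2+K\theta\sum_{t\in J}\|\hat m_t\|^2-U-\frac V\beta . \tag{14}$$

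For the first sum, use $\|\nabla_t\|^2\le2\|m_t-\nabla_t\|^2+4\|\hat m_t\|^2+4\|\nu_t\|^2$. Since $\eta_t\le1/(4\beta)$ and $\lambda_t\le1/8$, that sum is at most
$$\frac V{2\beta}+\frac U2+4\sum_{t<T}\lambda_t\eta_t\|\nu_t\|^2 . \tag{15}$$

For the second sum, compare $t\in J$ with $s=t-nk\ge2$. By (4), $\eta_s\ge n\theta\ge8K\theta$. By (3) and Cauchy–Schwarz,
$$\|m_t-m_s\|^2\le\Big(\sum_{u=s}^{t-1}\lambda_u\Big)V\le nCV .$$
Thus $\|\hat m_t\|^2\le4\big(\|\hat m_s\|^2+nCV+\|\nu_t\|^2+\|\nu_s\|^2\big)$. Summing over the $k$ elements of $J$ and using (12),
$$K\theta\sum_{t\in J}\|\hat m_t\|^2\le\frac U2+\frac V{2\beta}+4K\theta\sum_{t\in J\cup(J-nk)}\|\nu_t\|^2 . \tag{16}$$

Substituting (15) and (16) into (14) cancels $U$ and $V$. Now sum over layers and take expectations. By (13) and Lemma 8, the remainder from (15) is $\lesssim\eta\sigma^2\Lambda$.

A time $t$ occurs in the last sum of (16) for some layer only if $d_{t-1}\le(n+1)k$. By (13), that remainder is at most
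$$4KC\sigma^2\sum_{t<T:\ d_t\le(n+1)k}\frac\theta k .$$
For $t\le T-k$, the summand is at most $(n+2)\eta(1-t/T)^p/(d_t+k)$. The other summands total at most $\theta\le\eta\lesssim\eta\Lambda$. This proves the upper bound.

### E.2 Lower bound

We build one two-dimensional quadratic for each $s$ with $a_s>0$. Say $s\in I_j$, and put
$$S=\sum_{s<t<\tau_j}\gamma^j_t,\qquad S'=r_s\eta^L_s\ \ge\sum_{s<t<\tau_j}\eta^L_t\ \ge S .$$
Since $r_s\ge k$, (4) and (12) give $S\ge\eta\sum_{r=1}^{k-1}(r/T)^p\ge c_1/\beta$ for a constant $c_1>0$. Let $\varepsilon=\min\{1/6,c_1/3\}$.

Take a fresh coordinate $u$ in layer $L$ and a fresh coordinate $y$ in a layer with deadline $\tau_j$. Define
$$f_s=\tfrac12(X-Y)^2+\tfrac12Y^2,\qquad X=u\sqrt{\varepsilon/S'},\quad Y=y\sqrt{\varepsilon/S}.$$
Its Hessian is positive semidefinite with trace $\varepsilon/S'+2\varepsilon/S\le\beta$. Different values of $s$ use disjoint coordinates, so $f=\sum_sf_s$ is a $\beta$-smooth convex quadratic.

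Start at the minimizer $0$. At step $s$, add noise $\pm\sigma$, with an independent fair sign, to the coordinate $u$ of $f_s$. There is no other noise.

The coordinates of $f_s$ stay at zero until step $s$. By symmetry we may assume $X_{s+1}=A>0$ and $Y_{s+1}=0$, where
$$A^2=\varepsilon\sigma^2\eta^L_s/r_s\ge\varepsilon\sigma^2a_s .$$
For $s<t<\tau_j$,
$$X_{t+1}=X_t-\frac{\varepsilon\eta^L_t}{S'}(X_t-Y_t),\qquad Y_{t+1}=Y_t+\frac{\varepsilon\gamma^j_t}S(X_t-2Y_t).$$
The step coefficients sum to at most $\varepsilon$ in the first recursion and to exactly $\varepsilon$ in the second.

As long as $(1-\varepsilon)A\le X_t\le A$ and $0\le Y_t\le\varepsilon A$, we have $X_t-Y_t\in[0,A]$ and $X_t-2Y_t\in[A/2,A]$. Summing the increments shows by induction that these bounds persist up to time $\tau_j$, and that $Y_{\tau_j}\ge\varepsilon A/2$.

After that time $Y$ is frozen, so $f_s(x_T)\ge\frac12Y_{\tau_j}^2\ge\varepsilon^3\sigma^2a_s/8$. By Lemma 9, $f(x_T)-f_*\gtrsim\eta\sigma^2\Lambda$ for every choice of signs. The claim about Corollary 2(a) is proved next. ∎

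## F Remaining Proofs

### F.1 Proof of Corollary 2

(a) Put $k=T/M$. In the smooth case $k_t=k$, and in the Lipschitz case $k_t=k(1-t/T)^{p/(p+1)}$. In both cases the $t$-th term of (2) lies between $(1-t/T)^p/(d_t+k)$ and $1/(d_t+k)$.

The deadlines cut $[1,T)$ into $L$ intervals, some possibly empty. An interval of length $\ell$ contributes at most $\sum_{d=1}^\ell1/(d+k)\le\log(1+\ell/k)$. Concavity gives the upper bound.

For evenly spaced deadlines, at least $L/2$ intervals lie in $t\le3T/4$ and have length $\ell\ge T/(4L)$. Each contributes at least
$$4^{-p}\log\Big(1+\frac\ell{k+1}\Big)\ge4^{-p}\log\Big(1+\frac M{8L}\Big)\gtrsim\log\Big(1+\frac ML\Big).$$

(b) Terms with $T-t\ge2R$ have $d_t\ge(T-t)/2$ and total at most 2. Every other term is at most $\sqrt{T-t}/T$, and is at least half of this when $d_t=1$. Summing, and using $\Lambda\gtrsim1$, proves both claims. ∎

### F.2 Proof of Proposition 4

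Use Lemma 7 with $\lambda_t=\rho/(T-t)$. Then $\mu^i_t=\eta^i_t(T-t)/\rho$, which extends to $\mu^i_0=\eta T/\rho$. For $r=T-t\ge1$,
$$\mu^i_{t-1}/\mu^i_t\le(1+1/r)^{p+1}\le(1+\rho/r)^2,$$
by convexity of $z\mapsto(1+z)^{(p+1)/2}$ on $[0,1]$. Hence $c^i_t\le0$ for $t<T$, and $(1+\lambda_1)^2\mu^i_1\ge\eta T/\rho$.

Since $\eta^i_t\le\kappa\eta r/T$, each of the $T-1$ coefficients $\lambda_t\eta^i_t$ is at most $\rho\kappa\eta/T$, and so is $c^i_T$. Substituting these bounds gives the result. ∎

### F.3 Proof of Proposition 5

Let $t_0=\lceil T/2\rceil$, $H=\sum_{r=1}^T1/r$ and $\eta_t=\eta(1-t/T)$. For $t_0<l\le T$, let $b_l$ be a unit vector in a layer with deadline $l$. Set $g_t=0$ for $t<t_0$, and otherwise
$$g_t=\sum_{t_0<l\le t}\frac{b_l}{\sqrt{t-l+1}}-\frac1{2H}\sum_{t<l\le T}\frac{b_l}{\sqrt{l-t}} .$$
Then $\|g_t\|^2\le2H$. No coordinate ever decreases, and the positive coordinates of $g_s$ are frozen from step $s$ onwards. So $\langle g_s,x_t-x_s\rangle\le0$ for $s<t$. For $t_0\le s<t$,
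$$\langle g_t,x_{s+1}-x_s\rangle=\frac{\eta_s}{2H}\Bigg[\sum_{l=s+1}^t\frac1{\sqrt{(l-s)(t-l+1)}}-\frac1{2H}\sum_{l=t+1}^T\frac1{\sqrt{(l-s)(l-t)}}\Bigg]\ge\frac{\eta_s}{4H},$$
since the first sum is at least 1 and the second is at most $H$.

Lemma 10, with $\delta_s=0$ for $s<t_0$, gives $\mathcal E_{\rm Lip}\gtrsim\eta G^2T/\log^2T$. Appendix C gives $\mathcal E_{\rm Lip}\gtrsim\min\{DG,D^2/(\eta T)\}$. For every $\eta$, one of these two bounds is $\gtrsim DG/\log T$. ∎
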